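# ALMOST GREEDY TRIGONOMETRIC SUBSYSTEMS THAT ARE NOT GREEDY IN $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

For every $2<p<\infty$ we construct a set of integers whose exponentials form an almost greedy, but not greedy, basis of their span in $L_p$. In particular, a set can satisfy the $\Lambda(p)$ inequality for all polynomials with coefficients $0$ and $\pm1$ without being a $\Lambda(p)$ set. Thus Pisier's characterizations of Sidon sets by finite subsets do not carry over to $\Lambda(p)$ sets. More precisely, every $r\in[1,2)$ occurs as the largest index for which the $L_p$ norm on a set of frequencies is dominated by the Lorentz $\ell_{2,r}$ norm of the coefficients.

## 1. Introduction

Let $\Psi=\{\psi_k\}$ be a normalized basis of a Banach space. For $f=\sum c_k\psi_k$ and a finite set $\Lambda$ put $S_\Lambda f:=\sum_{k\in\Lambda}c_k\psi_k$. Call $\Lambda$ a *greedy set* of $f$ if
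$$\min_{k\in\Lambda}|c_k|\ge\max_{k\notin\Lambda}|c_k|.$$
Let $\sigma_m(f)$ be the error of best $m$-term approximation. The following notions are due to Konyagin and Temlyakov [KT].

**Definition 1.** The basis is *greedy* if $\|f-S_\Lambda f\|\le C\sigma_{|\Lambda|}(f)$ for all $f$ and all greedy sets $\Lambda$ of $f$. It is *quasi-greedy* if $\|S_\Lambda f\|\le C\|f\|$ for all such $f$ and $\Lambda$.

**Definition 2.** The basis is *democratic* if $\|\sum_P\psi_k\|\le C\|\sum_Q\psi_k\|$ whenever $|P|=|Q|<\infty$. It is *superdemocratic* if this holds with arbitrary signs in both sums.

Greedy bases are exactly the unconditional democratic ones [KT]. The quasi-greedy democratic bases are the *almost greedy* bases of [DKKT]. Their distance from being greedy is measured by
$$k_m:=\sup_{|\Lambda|\le m}\|S_\Lambda\|.$$

Let $\mathcal N$ be an infinite set of positive integers and $e_n(x):=e^{inx}$. Denote by $L_p(\mathbb T,\mathcal N)$ the closed span of $\mathcal T(\mathcal N):=\{e_n\}_{n\in\mathcal N}$ in $L_p$. For $1<p<\infty$ the system $\mathcal T(\mathcal N)$, in increasing order, is a basis of this space by the M. Riesz theorem.

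**Theorem A** ([KT, Section 4.1]). *For $2<p<\infty$ the system $\mathcal T(\mathcal N)$ is greedy in $L_p$ exactly when $\mathcal N$ is a $\Lambda(p)$ set, that is,*
$$\Big\|\sum_{n\in\mathcal N}a_ne_n\Big\|_p\le C\|a\|_2 .\tag{1.1}$$
*For $p=\infty$ it is greedy exactly when $\mathcal N$ is a Sidon set.*

The same paper gives a quasi-greedy basis that is not greedy, in a sequence space built for that purpose. We ask whether this can happen inside the trigonometric system.

The whole system is not quasi-greedy for $p\ne2$ ([Te], [CF]). In a weighted $L_p$ it is quasi-greedy only when $p=2$ and it is a Riesz basis [N2]. Conditional almost greedy, uniformly bounded orthonormal systems do exist ([N1], [DST]), but they are obtained by orthogonal transformations and are not systems of characters. For characters there is the following rigidity theorem.

**Theorem B** (Pisier [P1], [P2]). *Each of the following conditions, required for all finite $A\subset\mathcal N$ with constants independent of $A$, is equivalent to $\mathcal N$ being a Sidon set:*

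(a) *the average of $\|\sum_A\pm e_n\|_\infty$ over all signs is at least $c|A|$;*

(b) *$\|\sum_Ae_n\|_p\le C(p|A|)^{1/2}$ for all $2\le p<\infty$;*

(c) *$A$ has a subset with at least $c|A|$ elements and Sidon constant at most $C$.*

For a fixed $p$, the counterpart of (b) is
$$\Big\|\sum_{n\in A}e_n\Big\|_p\le C|A|^{1/2}\quad\text{for all finite }A\subset\mathcal N.\tag{1.2}$$
Conditions (1.2) and (1.1) are the two ends of a scale. Let $a^*$ be the decreasing rearrangement of $|a|$. For $1\le\varrho\le2$ consider the inequality
$$\Big\|\sum_{n\in\mathcal N}a_ne_n\Big\|_p\le C\|a\|_{2,\varrho},\qquad 
\|a\|_{2,\varrho}:=\Big(\sum_{m\ge1}\frac{(m^{1/2}a_m^*)^\varrho}m\Big)^{1/\varrho}.\tag{1.3}$$

**Proposition 1.** *Let $2<p<\infty$. Democracy of $\mathcal T(\mathcal N)$ in $L_p$, superdemocracy, (1.2), and (1.3) with $\varrho=1$ are equivalent. They hold if $\mathcal T(\mathcal N)$ is quasi-greedy, and they imply $k_m\le C(\log m)^{1/2}$ for $m\ge2$.*

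This proposition is elementary. Our main results are the next two theorems. We write $p'=p/(p-1)$.

**Theorem 1.** *For every $2<p<\infty$ there is a set $\mathcal N$ such that $\mathcal T(\mathcal N)$ is an almost greedy basis of $L_p(\mathbb T,\mathcal N)$ and is not greedy. It satisfies*
$$k_m\ge c(\log m)^{(p-2)/(12p)}.$$
*The same system is greedy in $L_u$ for $1\le u<p$, and is neither democratic nor quasi-greedy in $L_u$ for $p<u<\infty$.*

**Theorem 2.** *Let $2<p<\infty$ and $1\le r<2$. There is a set $\mathcal N$ for which (1.3) holds if and only if $\varrho\le r$. If $r\ge p'$, it can be chosen so that $\mathcal T(\mathcal N)$ is almost greedy in $L_p$. If $r=1$, it can be chosen so that $\mathcal T(\mathcal N)$ is superdemocratic and not quasi-greedy in $L_p$.*

Hence, for trigonometric subsystems and $2<p<\infty$, neither of the implications
$$\text{greedy}\ \Longrightarrow\ \text{quasi-greedy}\ \Longrightarrow\ \text{democratic}$$
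can be reversed.

Bourgain [B] separated the classes $\Lambda(p)$, $p>2$, answering a question of Rudin [R]. Theorem 2 separates the finer classes (1.3) at a fixed $p$. To our knowledge it was not known, even for $p=4$, whether (1.2) implies (1.1).

Both theorems come from one construction.

**Theorem 3.** *Let $2<p<\infty$ and $1\le r<2$. There are numbers $s\in(1,2)$ and $\rho>1$, and disjoint finite sets $E_1,E_2,\dots$ of positive integers whose cardinalities $n_j$ satisfy $n_{j+1}\ge\rho n_j$, with the following properties. Put $\mathcal N:=\bigcup E_j$ and $f_j:=n_j^{-1/2}\sum_{n\in E_j}e_n$.*

(i) *For every finitely supported sequence $a$ on $\mathcal N$,*
$$\Big\|\sum a_ne_n\Big\|_p\le C\|a\|_2+C\Big(\sum_jx_j(a)^r\Big)^{1/r},\qquad 
x_j(a):=n_j^{1/2-1/s}\|a\|_{\ell_s(E_j)} .\tag{1.4}$$

(ii) *For every sufficiently large power of two $L$ there is a set $I_L$ of $L$ consecutive indices such that $\sum_{j\in I_L}n_j\le2^{L^6}$, $n_{j+1}\le Cn_j$ whenever $j,j+1\in I_L$, and*
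$$\Big\|\sum_{j\in I_L}f_j\Big\|_p\ge cL^{1/r}.\tag{1.5}$$

(iii) *If $r\ge p'$, then $\max E_j<\min E_{j+1}$ for all $j$.*

(iv) *$\mathcal N$ is a $\Lambda(u)$ set for $2<u<p$, and $\sup_j\|f_j\|_u=\infty$ for $p<u<\infty$.*

The difficulty lies in making the polynomials $f_j$ reinforce each other. Each of them is bounded in $L_p$, and their lengths grow geometrically. For Bourgain's random subsets of intervals, polynomials of different lengths have peaks of different heights, and these do not add up in $L_p$.

The new ingredient is Proposition 2.4. It gives one function that is nearly extremal for arbitrarily many restriction inequalities, and whose Fourier coefficients have a different size in each of them.

We also use three known tools:

- tensorization by Minkowski's inequality, as in Bonami [Bo] and Beckner [Be];
- the random selection of Bourgain [B] and Talagrand [Ta], in the form given by Burstein, Iosevich and Krause [BIK];
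- the comparison of greedy sums with partial sums from [KT, Section 3.4].

Theorem 3 is proved in Section 2. Proposition 1 and Theorems 1 and 2 are proved in Section 3. Section 4 contains applications and the questions we leave open. In particular, we do not decide whether a quasi-greedy subsystem must be greedy when $1\le p<2$.

## 2. Proof of Theorem 3

Fix $p$ and put $\alpha:=1-2/p$. Haar measures are normalized, $\langle f,g\rangle=\int f\bar g$, and $z=e^{ix}$. Constants, including those implied by $\ll$ and $\asymp$, depend only on $p$ unless indicated otherwise. We write $\operatorname{avg}_A$ for the arithmetic mean over a finite set $A$.

### 2.1. An inequality for three Fourier coefficients

**Lemma 2.1.** *There is $c>0$ such that, for all $s<2$ sufficiently close to $2$ and all $(a,b)\in\mathbb C^2\setminus\{0\}$,*
$$\|a+bz\|_p\le(1-ct^2)\,\|1+z\|_p\,M_s(a,b),$$
*where*
$$M_s(a,b):=\Big(\frac{|a|^s+|b|^s}2\Big)^{1/s},\qquad t:=\frac{|a|^2-|b|^2}{|a|^2+|b|^2}.$$

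*Proof.* We may take $a=\sqrt{1+t}$ and $b=\sqrt{1-t}$. Then $\|a+bz\|_p^2=2\Phi(\sqrt{1-t^2})$, where $\Phi(y):=\|1+y\cos x\|_{p/2}$. The function $\Phi$ is convex and $\Phi(0)=1<\Phi(1)$. Therefore
$$\Phi(\sqrt{1-t^2})\le\Phi(1)(1-c_1t^2),\qquad c_1:=\tfrac12\big(1-1/\Phi(1)\big).$$

The binomial series gives $M_s^s=1-\sum_{n\ge1}b_nt^{2n}$ with $b_n\ge0$ and $\sum b_n=1-2^{s/2-1}$. For $s$ close to $2$ this sum is at most $c_1/4$, and then $M_s^2\ge1-c_1t^2/2$. It remains to note that
$$\frac{1-c_1t^2}{1-c_1t^2/2}\le1-\frac{c_1t^2}2.\qquad\square$$

We fix such an $s$, so close to $2$ that
$$\beta:=1/s-1/2\le\alpha/32.\tag{2.1}$$
Let $q$ be the exponent conjugate to $s$. Then $2<q<p$. Put
$$d:=\tfrac12\|1+z\|_p,\qquad f_0:=\frac{1+z}{2d},\qquad g_0:=|f_0|^{p-2}f_0,\qquad\kappa:=\frac{p-2}{p+2}.$$
Then $\|f_0\|_p=\|g_0\|_{p'}=\langle g_0,f_0\rangle=1$, and
$$\hat g_0(0)=\hat g_0(1)=d,\qquad\hat g_0(2)=\kappa d.\tag{2.2}$$
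Indeed, $\hat g_0(n)$ is a fixed multiple of $\int_{-\pi/2}^{\pi/2}\cos^{p-1}y\,\cos((2n-1)y)\,dy$. So $\hat g_0(0)=\hat g_0(1)$, and the common value is determined by $\langle g_0,f_0\rangle=1$. The last equality in (2.2) follows from
$$\cos3y=4\cos^3y-3\cos y,\qquad\int_{-\pi/2}^{\pi/2}\cos^{p+2}y\,dy=\frac{p+1}{p+2}\int_{-\pi/2}^{\pi/2}\cos^py\,dy.$$

For $h\in L_{p'}(\mathbb T)$ define
$$A(h):=\frac{|\hat h(0)|^q+|\hat h(1)|^q}{2d^q},\qquad B(h):=\frac{|\hat h(2)|^q}{(\kappa d)^q}.$$

**Lemma 2.2.** *For all $h\in L_{p'}(\mathbb T)$ and $L\ge1$,*
$$A(h)\le\|h\|_{p'}^q,\qquad B(h)+L^3A(h)\le(1+C/L+L^3)\|h\|_{p'}^q.\tag{2.3}$$

*Proof.* Let $\|h\|_{p'}=1$. Translating $h$ and multiplying it by a unimodular constant, we may assume $\hat h(0),\hat h(1)\ge0$. By duality there are $a,b\ge0$ with $M_s(a,b)=1$ such that $f:=(a+bz)/(2d)$ satisfies $\langle h,f\rangle=A(h)^{1/q}$. Lemma 2.1 gives
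$$A(h)^{1/q}\le\|f\|_p\le1-ct^2.$$
Thus $\epsilon:=1-A(h)\ge0$ and $t^2\ll\epsilon$.

The number $1$ lies between $a$ and $b$, and $|a-b|\ll|t|$. Hence $\|f-f_0\|_p\ll\epsilon^{1/2}$, and so
$$\Big\|\frac{h+g_0}2\Big\|_{p'}\ge\operatorname{Re}\Big\langle\frac{h+g_0}2,f_0\Big\rangle\ge1-C\epsilon^{1/2}.$$
Since $1<p'<2$, the modulus of convexity of $L_{p'}$ is of power type $2$. It follows that $\|h-g_0\|_{p'}\ll\epsilon^{1/4}$. As $B(g_0)=1$, Young's inequality gives
$$B(h)\le1+C\epsilon^{1/4}\le1+C'/L+L^3\epsilon.$$
This is the second inequality in (2.3). $\square$

### 2.2. Many inequalities with one extremal function

We use the following consequence of Minkowski's integral inequality. Let $v\ge p'$ and $w_\gamma\ge0$, and suppose that
$$\sum_\gamma w_\gamma|\hat h(\gamma)|^v\le K\|h\|_{p'}^v$$
for all functions $h$ on a torus $G$. For a function $h$ on a product of tori $G\times G'$, let $h_\gamma$ be its Fourier coefficient in the first variable, which is a function on $G'$. Then
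$$\sum_\gamma w_\gamma\|h_\gamma\|_{p'}^v\le K\|h\|_{p'}^v.\tag{2.4}$$
In particular, two such inequalities with the same $v$ yield one on the product group, with the product weight and the product constant.

Let $L$ be a positive integer and $k:=L^4$. Put $P:=\{0,1\}^k$. Let $Q$ be the set of points of $\{0,1,2\}^k$ with exactly one coordinate equal to $2$.

**Lemma 2.3.** *For $h\in L_{p'}(\mathbb T^k)$,*
$$\operatorname{avg}_P|\hat h|^q\le(d^k)^q\|h\|_{p'}^q,\qquad 
\operatorname{avg}_Q|\hat h|^q\le(1+C/L)(\kappa d^k)^q\|h\|_{p'}^q.$$

*Proof.* Let $\|h\|_{p'}=1$. Denote by $P_i$ and $Q_i$ the analogues of $P$ and $Q$ in $\mathbb Z^i$. For $x\in\mathbb Z^i$ let $h_x$ be the Fourier coefficient of $h$ in the first $i$ variables. Put
$$A_i:=\frac1{(2d^q)^i}\sum_{x\in P_i}\|h_x\|_{p'}^q,\qquad 
B_i:=\frac1{(2d^q)^{i-1}(\kappa d)^q}\sum_{x\in Q_i}\|h_x\|_{p'}^q,$$
so that $A_0=1$ and $B_0=0$. By (2.3) and (2.4), $A_{i+1}\le A_i\le1$. The bound $A_k\le1$ is the first assertion.

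Next,
$$Q_{i+1}=(Q_i\times\{0,1\})\cup(P_i\times\{2\}).$$
Apply the first inequality in (2.3) to the functions $h_x$ with $x\in Q_i$, and the second to those with $x\in P_i$, both in the form (2.4). This gives
$$B_{i+1}+L^3A_{i+1}\le B_i+(1+C/L+L^3)A_i\le B_i+L^3A_i+1+C/L.$$
Summing over $i$, we get
$$B_k\le(1+C/L)k+L^3=\big(1+(C+1)/L\big)k.$$
Since $|Q|=k2^{k-1}$, this is the second assertion. $\square$

**Proposition 2.4.** *Let $D:=L^5$ and $d_j:=\kappa^jd^D$. There are disjoint sets $\Gamma_1,\dots,\Gamma_L\subset\{0,1,2\}^D$ and a function $g_*$ on $\mathbb T^D$ with $\|g_*\|_{p'}=1$ such that, for every $j$, $\hat g_*=d_j$ on $\Gamma_j$ and*
$$\big(\operatorname{avg}_{\Gamma_j}|\hat h|^q\big)^{1/q}\le Cd_j\|h\|_{p'}\qquad\text{for all }h\in L_{p'}(\mathbb T^D).$$
*The constant $C$ does not depend on $L$ or $j$.*

*Proof.* Take $\Gamma_j:=Q^j\times P^{L-j}$ and $g_*:=g_0^{\otimes D}$. The coefficients of $g_*$ are given by (2.2). The inequality follows from Lemma 2.3 and (2.4), because $(1+C/L)^L\le e^C$. $\square$

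### 2.3. Random selection

The next lemma is the estimate for level sets that underlies [BIK, Lemma 2.1]. We need unequal selection probabilities, so we repeat their argument.

Let $\Omega$ be a set of $n\ge2$ characters of a torus. Form $E\subset\Omega$ by keeping each $\gamma$ independently with probability $\delta_\gamma$. Put $\delta(W):=\sum_{\gamma\in W}\delta_\gamma$ and $I:=\lceil\log_2n\rceil$.

**Lemma 2.5.** *Fix $2<v<\infty$, $\lambda\ge1$, and a family $\mathcal U$ of at most $n$ subsets of $\Omega$. With probability at least $1-1/n$ the following holds. For every $g$ with $\|g\|_{v'}\le1$ there are numbers $m_1,\dots,m_I\ge0$ with $\sum4^{-i}m_i\le C_v$ such that, for all $i\le I$ and $U\in\mathcal U$,*
$$\big|\{\gamma\in E\cap U:|\hat g(\gamma)|>3\cdot2^{-i}\}\big|\le 
e^\lambda\delta\big(\{\gamma\in U:|\hat g(\gamma)|>2^{-i}\}\big)+\frac{m_i\log n}\lambda.\tag{2.5}$$
*Consequently, for $2\le w<\infty$ and $U\in\mathcal U$,*
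$$\sum_{\gamma\in E\cap U}|\hat g(\gamma)|^w\le 
C_{v,w}\Big(e^\lambda\sum_{\gamma\in U}\delta_\gamma|\hat g(\gamma)|^w+\frac{\log n}\lambda+1\Big).\tag{2.6}$$

*Proof.* Let $J(V):=\|V\|_v^{2-v}|V|^{v-2}V$ and $J(0):=0$. We use the standard smoothness inequality (see [BIK, Lemma 2.2])
$$\tfrac12\|V+h\|_v^2\le\tfrac12\|V\|_v^2+\operatorname{Re}\langle J(V),h\rangle+\tfrac{v-1}2\|h\|_v^2.$$

Start with $V=0$ and perform stages $i=1,\dots,I$. At stage $i$ repeat the following step as long as some $\gamma\in\Omega$ satisfies $|\zeta|>2^{-i}$, where $\zeta:=\langle g-J(V),\gamma\rangle$. Choose a fourth root of unity $\omega$ with $\operatorname{Re}(\bar\omega\zeta)>2^{-i}/\sqrt2$, and replace $V$ by
$$V+\frac{2^{-i}\omega}{\sqrt2\,(v-1)}\,\gamma.$$

Each step lowers $\frac12\|V\|_v^2-\operatorname{Re}\langle g,V\rangle$ by at least $4^{-i}/(4(v-1))$. This quantity starts at $0$ and is never below $-1/2$. So every stage terminates. If $l_i$ is the total number of steps made by the end of stage $i$, then $\sum4^{-i}l_i\le C_v$.

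At the end of stage $i$, the set
$$W:=\{\gamma\in U:|\langle J(V),\gamma\rangle|>2\cdot2^{-i}\}$$
contains $\{\gamma\in U:|\hat g(\gamma)|>3\cdot2^{-i}\}$ and is contained in $\{\gamma\in U:|\hat g(\gamma)|>2^{-i}\}$. It is determined by $i$, $U$, and a word of length $l_i$ in an alphabet of $4nI\le n^4$ letters.

For a fixed set $W$, exponential Markov's inequality gives
$$\mathbb P\big(\lambda|E\cap W|>e^\lambda\delta(W)+y\big)\le e^{-y}.$$
Take $y=(5l+4)\log n$ for words of length $l$. Summing over all words, all $i$ and all $U$ gives a failure probability of at most
$$\sum_{l\ge0}n^{4l+2}n^{-5l-4}\le1/n.$$
This proves (2.5) with $m_i=5l_i+4$.

To obtain (2.6), multiply (2.5) by $2^{-iw}$ and sum over $i$. Here we use that $|\hat g|\le1$, and that coefficients not exceeding $3\cdot2^{-I}$ contribute at most $n(3/n)^w$. $\square$

### 2.4. A finite set of characters

Let $L$ be large. We distinguish two cases:

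- if $r\ge p'$, put $\sigma:=p'$ and $\ell_j:=j$;
- if $r<p'$, put $\sigma:=1$ and $\ell_j:=0$.

In both cases $\sigma\le r$. Put $b:=L^{1/r-1/\sigma}$ and $N:=2^{L^6}$. On $\mathbb T\times\mathbb T^D\times\mathbb T$ consider the disjoint sets of characters
$$\Omega_j:=\{\ell_j\}\times\Gamma_j\times\{1,\dots,N\},\qquad1\le j\le L.$$
Let $\Omega$ be their union, and put $\mu_j:=d_jN^{-1/p}$.

Since $q<p$, the Hausdorff–Young inequality on $\mathbb T$ gives
$$\operatorname{avg}_{\{1,\dots,N\}}|\hat h|^q\le N^{-q/p}\|h\|_{p'}^q.$$
For $h$ on the product group, let $h_\ell$ be its $\ell$-th Fourier coefficient in the first variable. Proposition 2.4 and (2.4) yield
$$\big(\operatorname{avg}_{\Omega_j}|\hat h|^q\big)^{1/q}\ll\mu_j\|h_{\ell_j}\|_{p'}.\tag{2.7}$$
We also have
$$\big\|\big(\|h_{\ell_j}\|_{p'}\big)_{j\le L}\big\|_{\sigma'}\le\|h\|_{p'}.\tag{2.8}$$
For $\sigma=1$ this is trivial. For $\sigma=p'$ it is the Hausdorff–Young inequality in the form (2.4).

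Form $E_j\subset\Omega_j$ by independent selection with probability
$$\delta_j:=\frac{b^2}{\mu_j^2|\Omega_j|},$$
and put $E:=\bigcup E_j$. As $L\to\infty$, each of $L$, $b$, $d_j$, $|\Gamma_j|$ has logarithm $O(L^5)=o(\log N)$. Hence, uniformly in $j$,
$$|\Omega|=N^{1+o(1)},\qquad\delta_j=N^{-\alpha+o(1)},\qquad b^2\mu_j^{-2}=N^{2/p+o(1)}.$$
By Chebyshev's inequality, with probability tending to one,
$$n_j:=|E_j|=(1+o(1))\,b^2\mu_j^{-2}\qquad\text{for all }j\le L.\tag{2.9}$$
In particular $n_{j+1}/n_j=(1+o(1))\kappa^{-2}$.

Fix an outcome for which (2.9) holds and the conclusion of Lemma 2.5 holds for both of the following choices:
$$v=p,\quad\lambda=\tfrac\alpha2\log N,\quad\mathcal U=\{\Omega\};\tag{2.10}$$
$$v=2p,\quad\lambda=1,\quad\mathcal U=\{\Omega_1,\dots,\Omega_L\}.\tag{2.11}$$

**The upper estimate.** Let $f=\sum_{\gamma\in E}a_\gamma\gamma$ and $\|g\|_{p'}\le1$. Put $H:=N^{\alpha/4}$ and write $g=g_1+g_2$, where $g_1:=g\mathbf 1_{\{|g|\le H\}}$.

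We have $\|g_1\|_{p'}\le1$ and $\|g_1\|_2^2\le H$. Apply (2.6) with the choice (2.10) and $w=2$:
$$\sum_{\gamma\in E}|\hat g_1(\gamma)|^2\ll N^{\alpha/2}N^{-\alpha+o(1)}H+1\ll1.$$
Therefore
$$|\langle f,g_1\rangle|\ll\|a\|_2.\tag{2.12}$$

For $v=2p$ we have $\|g_2\|_{v'}^{v'}\le H^{v'-p'}$, that is,
$$\|g_2\|_{v'}\le\epsilon:=N^{-\alpha/(8(p-1))}.$$
Apply (2.6) to $g_2/\epsilon$ with the choice (2.11) and $w=q$. By (2.7) and (2.9),
$$\|\hat g_2\|_{\ell_q(E_j)}\ll n_j^{1/q}\mu_j\|(g_2)_{\ell_j}\|_{p'}+\epsilon\log N.$$
Here $n_j^{1/q}\mu_j\asymp b\,n_j^{-\beta}$. Hölder's inequality and (2.8) now give
$$|\langle f,g_2\rangle|\ll b\Big(\sum_jx_j(a)^\sigma\Big)^{1/\sigma}+\epsilon\log N\sum_jn_j^\beta\|a\|_2.$$

By the choice of $b$, the first term is at most $(\sum_jx_j(a)^r)^{1/r}$. By (2.1), $n_j^\beta\le N^{\alpha/(16p)+o(1)}$, so the second term is $o(1)\|a\|_2$. Together with (2.12), this proves
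$$\|f\|_p\ll\|a\|_2+\Big(\sum_{j\le L}x_j(a)^r\Big)^{1/r}.\tag{2.13}$$

**The lower estimate.** Let $f_j:=n_j^{-1/2}\sum_{\gamma\in E_j}\gamma$. The kernels $K_M:=M^{-1/p}\sum_{m=1}^Me_m$ satisfy $\|K_M\|_{p'}\ll1$. Take $K:=K_L$ if $\sigma=p'$ and $K:=1$ if $\sigma=1$.

The function $g:=K\otimes g_*\otimes K_N$ satisfies $\|g\|_{p'}\ll1$, and $\hat g=L^{-1/\sigma'}\mu_j$ on $\Omega_j$. Hence
$$\Big\|\sum_{j\le L}f_j\Big\|_p\gg L^{-1/\sigma'}\sum_{j\le L}n_j^{1/2}\mu_j\asymp bL^{1/\sigma}=L^{1/r}.\tag{2.14}$$

**Other exponents.** Let $2<u<p$ and $\|g\|_{u'}\le1$. Then $\|g\|_{p'}\le1$, so (2.12) holds for the same splitting $g=g_1+g_2$. Moreover $\|g_2\|_{p'}\le H^{1-u'/p'}$, which is a negative power of $N$. Since $x_j(a)\le\|a\|_2$, (2.13) gives $\|f\|_p\ll L\|a\|_2$. Consequently
$$\|f\|_u\le C_{p,u}\|a\|_2,\qquad2<u<p.\tag{2.15}$$

For $p<u<\infty$, test $f_1$ against $e_{\ell_1}\otimes g_*\otimes K_N$. The $L_{u'}$ norm of this function is at most $C_{p,u}N^{1/u-1/p}$, so
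$$\|f_1\|_u\ge c_{p,u}\,bN^{1/p-1/u}\to\infty\qquad(L\to\infty).\tag{2.16}$$

### 2.5. Passing to the integers

For a positive integer $R$ define $\iota_R:\mathbb T\to\mathbb T^{D+2}$ by
$$\iota_R(x):=(R^{D+1}x,\dots,Rx,x).$$
For every continuous $F$ we have $\int F\circ\iota_R\to\int F$ as $R\to\infty$, since this is true for characters. The convergence is uniform on compact families of continuous functions. So for large $R$,
$$\tfrac12\|f\|_u\le\|f\circ\iota_R\|_u\le2\|f\|_u$$
for all $f$ with spectrum in $E$ and all $2\le u\le\max(p,L)$.

For large $R$ the characters $\gamma\circ\iota_R$, $\gamma\in E$, have distinct positive frequencies. If $\ell_j=j$, the frequencies coming from $E_j$ precede those coming from $E_{j+1}$. Thus we may regard $E$ as a set of positive integers.

Do this for every $L=2^\nu$, $\nu\ge\nu_0$. Translate the resulting sets into distinct dyadic intervals $[2^m,2^{m+1})$, with $m$ increasing in $\nu$. Number all the blocks consecutively, and let $I_L$ be the set of indices coming from $L$.

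Doubling $L$ replaces $N$ by $N^{64}$. Hence (2.9) gives $n_{j+1}\ge\rho n_j$ throughout, with $\rho:=1/\kappa$, provided $\nu_0$ is large. Assertions (ii) and (iii) follow from (2.9), (2.14) and the construction.

If polynomials $F_\nu$ have spectra in distinct dyadic intervals, the Littlewood–Paley and Minkowski inequalities give
$$\Big\|\sum F_\nu\Big\|_u\le C_u\Big(\sum\|F_\nu\|_u^2\Big)^{1/2},\qquad2\le u<\infty.$$
Since $r\le2$, this and (2.13) prove (i). The same inequality, together with (2.15) and (2.16), proves (iv). Theorem 3 is proved. $\square$

## 3. Proofs of Proposition 1 and Theorems 1 and 2

We put $c_i(a):=2^{i/2}a^*_{2^i}$ for $i\ge0$. Then $\|a\|_{2,\varrho}\asymp\|(c_i(a))\|_\varrho$.

### 3.1. Quasi-greedy subsystems are democratic

We prove Proposition 1. An infinite set contains a lacunary sequence, and such a sequence satisfies (1.1). So democracy implies (1.2).

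Assume (1.2). For nonnegative coefficients, Abel summation gives
$$\Big\|\sum a_ne_n\Big\|_p\le C\sum_m(a_m^*-a_{m+1}^*)m^{1/2}\le C\|a\|_{2,1}.$$
Splitting general coefficients into four parts, we get (1.3) with $\varrho=1$. That inequality and $\|f\|_p\ge\|f\|_2$ imply superdemocracy. They also give the bound for $k_m$, because a sequence with at most $m$ nonzero terms satisfies $\|a\|_{2,1}\le C(\log m)^{1/2}\|a\|_2$.

Finally, every subset of $A$ is a greedy set of $\sum_A\pm e_n$. If the system is quasi-greedy, it follows that
$$\Big\|\sum_Ae_n\Big\|_p\le C\Big\|\sum_A\pm e_n\Big\|_p\tag{3.1}$$
for every choice of signs. Averaging over the signs and using Khinchin's inequality gives (1.2). $\square$

In the rest of this section $\mathcal N$ is the set from Theorem 3.

### 3.2. Every second index occurs

For each $j$,
$$x_j(a)\le n_j^{-\beta}\Big(\sum_{m\le n_j}(a_m^*)^s\Big)^{1/s}\le\sum_{i:\,2^i\le n_j}(2^i/n_j)^\beta c_i(a).$$
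The numbers $n_j$ grow geometrically. So the matrix on the right has bounded row sums and bounded column sums, and hence is bounded on $\ell_r$. Also $\|a\|_2\ll\|a\|_{2,r}$. Therefore (1.4) implies (1.3) for $\varrho=r$, and then for all $\varrho\le r$. In particular, $\mathcal T(\mathcal N)$ is superdemocratic.

Now let $a$ be the coefficient sequence of $\sum_{j\in I_L}f_j$, and let $n$ be the smallest of the numbers $n_j$, $j\in I_L$. Then:

- $c_i(a)\ll1$ for all $i$;
- $c_i(a)=(2^i/n)^{1/2}$ for $2^i\le n$;
- $c_i(a)=0$ for $2^i>C^Ln$.

Thus $\|a\|_{2,\varrho}\ll L^{1/\varrho}$. By (1.5), inequality (1.3) fails for $\varrho>r$.

### 3.3. A quasi-greedy subsystem can fail to be greedy

Let $r\ge p'$. We show that $\mathcal T(\mathcal N)$ is quasi-greedy.

Take $f=\sum a_ne_n\in L_p(\mathbb T,\mathcal N)$ with $\|f\|_p=1$, so that $\|a\|_2\le1$. Let $\Lambda$ be a nonempty greedy set of $f$, and put $\tau:=\min_{n\in\Lambda}|a_n|$. If $\tau=0$, then $S_\Lambda f=f$. Otherwise put $M:=\tau^{-2}$, so that $|\Lambda|\le M$.

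Let $\Delta$ be the union of the blocks $E_j$ with $n_j\le M$. By (iii), $S_\Delta f$ is a partial sum of the Fourier series of $f$. Hence $\|S_\Delta f\|_p\ll1$ by the M. Riesz theorem.

Let $a'$ be the coefficient sequence of $S_\Lambda f-S_\Delta f$. If $n_j\le M$, then on $E_j$ it involves only coefficients outside $\Lambda$, and these do not exceed $\tau$ in modulus. If $n_j>M$, then it has at most $M$ nonzero terms on $E_j$. By Hölder's inequality,
$$x_j(a')\le\begin{cases}(n_j/M)^{1/2},&n_j\le M,\\ (M/n_j)^\beta,&n_j>M.\end{cases}$$
So $\sum_jx_j(a')\ll1$. Since $\|a'\|_2\le1$, (1.4) gives $\|S_\Lambda f-S_\Delta f\|_p\ll1$. The system is therefore quasi-greedy, and by 3.2 it is almost greedy.

We now estimate $k_m$ from below. By (1.4), $\|f_j\|_p\ll1$. Since $L_p$ has type $2$, there are signs $\theta_j$ such that $F:=\sum_{j\in I_L}\theta_jf_j$ satisfies $\|F\|_p\ll L^{1/2}$. Let $\Lambda$ be the union of the blocks $E_j$, $j\in I_L$, with $\theta_j=1$. Then
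$$\sum_{j\in I_L}f_j=2S_\Lambda F-F,\qquad|\Lambda|\le2^{L^6}.$$
By (1.5), $k_m\gg L^{1/r-1/2}$ whenever $m\ge2^{L^6}$. As $L$ runs through all large powers of two,
$$k_m\gg(\log m)^{(1/r-1/2)/6}.$$
In particular the basis is conditional, and so it is not greedy.

To prove Theorem 1, take $r=p'$. The exponent above is then $(p-2)/(12p)$. By (iv) and Hölder's inequality, the $L_u$ and $L_2$ norms are equivalent on the span of $\mathcal T(\mathcal N)$ for $1\le u<p$, so the system is greedy in these spaces. For $p<u<\infty$, (iv) shows that (1.2) fails in $L_u$, and Proposition 1 applies. $\square$

### 3.4. A superdemocratic subsystem can fail to be quasi-greedy

Let $r=1$, and suppose that $\mathcal T(\mathcal N)$ is quasi-greedy with constant $C_Q$. We use uniform convexity in the manner of Gurarii and James; see [GW] for related estimates for quasi-greedy bases.

Bisect $I_L$ repeatedly, and for each resulting interval $I$ write $F_I:=\sum_{j\in I}f_j$. Let $I'$ and $I''$ be the left and right halves of $I$. Since the $n_j$ increase, $F_{I'}$ is a greedy sum of $F_{I'}-F_{I''}$. Hence
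$$\|F_{I'}-F_{I''}\|_p\ge(C_Q+1)^{-1}\max\big(\|F_{I'}\|_p,\|F_{I''}\|_p\big).$$
By uniform convexity there is $\eta=\eta(p,C_Q)>0$ such that
$$\|F_I\|_p\le(2-\eta)\max\big(\|F_{I'}\|_p,\|F_{I''}\|_p\big).$$
Iterating, we obtain $\|F_{I_L}\|_p\ll(2-\eta)^{\log_2L}=o(L)$. This contradicts (1.5). Together with 3.2 and 3.3, this proves Theorem 2. $\square$

## 4. Applications

### 4.1. The range $2\le p\le\infty$

**Corollary 4.1.** *Let $2\le p\le\infty$. Every quasi-greedy system $\mathcal T(\mathcal N)$ in $L_p$ is greedy if and only if $p=2$ or $p=\infty$.*

*Proof.* The case $p=2$ is clear, and Theorem 1 covers $2<p<\infty$. For $p=\infty$, inequality (3.1) gives $\|\sum_A\pm e_n\|_\infty\ge c|A|$ for all signs. By Theorem B the set is a Sidon set, and by Theorem A the system is greedy. $\square$

### 4.2. Additive energy and proportional subsets

For $p=2l$, the quantity $\|\sum_Ae_n\|_p^p$ counts the solutions in $A$ of
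$$u_1+\dots+u_l=u_{l+1}+\dots+u_{2l}.\tag{4.1}$$
The $\Lambda(4)$ constant of a finite set is known to be determined, up to a power of a logarithm, by the additive energies of its subsets; see [KS] for the discrete cube. The next corollary shows that, for sets of integers, a power of the logarithm is really needed.

It also shows that condition (c) of Theorem B has no $\Lambda(p)$ analogue. A related negative result for $B_h$ sets is due to Nešetřil, Rödl and Sales [NRS].

**Corollary 4.2.** *For every $2<p<\infty$ there are a set $\mathcal N$ and constants $c,C>0$ with the following properties.*

(a) *Inequality (1.2) holds. Thus, if $p=2l$, equation (4.1) has at most $C|A|^l$ solutions in every finite $A\subset\mathcal N$.*

(b) *Every finite $A\subset\mathcal N$ has a subset with at least $|A|/2$ elements whose $\Lambda(p)$ constant is at most $C$.*

(c) *For every $m\ge2$, some subset of $\mathcal N$ with at most $m$ elements has $\Lambda(p)$ constant at least $c(\log m)^{1/12}$. In particular, $\mathcal N$ is not a $\Lambda(p)$ set.*

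*Proof.* Take $r=1$ in Theorem 3. Assertion (a) was proved in 3.2.

For (b), delete from $A$ all elements of blocks with $n_j\le\eta|A|$, where $\eta:=(1-1/\rho)/2$. This removes at most $|A|/2$ elements. If $a$ is supported on the remaining set, then
$$\sum_jx_j(a)\le\sum_{j:\,n_j>\eta|A|}(|A|/n_j)^\beta\|a\|_2\ll\|a\|_2,$$
and (1.4) applies.

For (c), note that $\sum_{j\in I_L}f_j$ has at most $2^{L^6}$ terms, its $L_2$ norm is $L^{1/2}$, and its $L_p$ norm is at least $cL$. $\square$

### 4.3. Questions left open

Our method gives nothing for $1\le p<2$. The random selection reduces the peaks to a vanishing share of the $L_2$ norm, and all our sets are greedy in that range.

We do not know whether the sets in Theorem 2 can be almost greedy when $1<r<p'$. We also do not know the largest possible growth of $k_m$ for quasi-greedy subsystems. It lies between the powers of $\log m$ given in Theorem 1 and Proposition 1.
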